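# The Error Bound for Detecting Community Kernels: A Counterexample and a Short Proof for a Repaired Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Lou, Tang, and Hopcroft detect community kernels with WEBA, an algorithm that moves weight between pairs of vertices. Their main guarantee says that, from any assigned weights, the objective is within ε of its ultimate value after max{4k³D⁵/ε², 2mkD³/ε} iterations. Here k is the kernel size, D the highest degree, and m the number of edges.**

**We show that this statement is false, so it has no proof at full strength. On one graph with six vertices, the error can remain at least 1/24 for arbitrarily many iterations. We then add a balancing step to each iteration. On simple undirected graphs, the repaired algorithm reaches an exact stationary point within 3kD³ iterations from any feasible weights, and therefore satisfies the claimed bound for every ε. The proof is a short counting argument.**

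## I. INTRODUCTION

A local search that has almost stopped moving need not be almost finished. For example, it may linger near a saddle point and then climb to a much better solution. This matters for WEBA [1], which finds influential groups in a social network by locally improving a quadratic function of vertex weights. One natural question is: "how long can WEBA linger before its last substantial improvement?" A second is: "what simple argument would rule out such a delay?"

The main guarantee of [1], its Theorem 3, answers the first question with a polynomial bound. The proof makes two assumptions that it does not justify. It assumes that every step made before stopping has a large gradient difference, and that the weights are close to their limit once the steps become small. Both assumptions can fail, and so can the theorem.

**Contributions.** We cannot give a simpler proof of the theorem as printed. For simple undirected graphs, the setting analyzed in [1], we prove the following instead.

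- For the original algorithm, *under the two assumptions of* [1], a shorter calculation gives half the stated iteration count (Theorem 2).
- For a *repaired* algorithm, the stated bound holds without those assumptions, for all feasible initial weights and all choices of pairs. The algorithm in fact halts within $3kD^3$ iterations (Theorem 3).
- For the original algorithm, no bound depending only on the graph, $k$, and $\varepsilon$ is possible (Theorem 4). One counterexample uses the prescribed initialization and unfavorable tie-breaking. Another uses fractional initial weights and works for all tie-breaking.

## II. PROBLEM DEFINITION

This section fixes the notation and states the claim under study. Let $G=(V,E)$ be a simple undirected graph with $n$ vertices, $m\ge1$ edges, highest degree $D$, and adjacency matrix $A$. Let $k$ be an integer with $1\le k\le n$.

**Definition 1 (Weights).** A vector $w\in[0,1]^V$ is *feasible* if $\sum_v w(v)=k$. Its objective value and neighboring weights are
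$$L(w)=\sum_{\{u,v\}\in E}w(u)w(v),\qquad nw(u)=\sum_v A_{uv}w(v).$$
An ordered pair $(u,v)$ is *admissible* if $w(u)<1$, $w(v)>0$, and its *gap* $g=nw(u)-nw(v)$ is positive. Feasible weights are *stationary* if no pair is admissible.

**Definition 2 (WEBA).** A *step* on an admissible pair $(u,v)$ moves the amount
$$\delta=\begin{cases}\min\{1-w(u),\,w(v)\}&\text{if }A_{uv}=0,\\ \min\{1-w(u),\,w(v),\,g/2\}&\text{if }A_{uv}=1\end{cases}$$
from the *donor* $v$ to the *receiver* $u$. Each iteration of WEBA makes a step with maximum $\delta$, with ties broken arbitrarily. A run halts when its weights are stationary, and we regard them as constant from then on.

In [1], a run starts from the indicator vector of a $k$-set found by a procedure called GREEDY. For $k=1$, this set is one random vertex. We analyze a single run.

**Claim (Theorem 3 of [1]).** *For any assigned weights and any $\varepsilon>0$, the weights $w$ after*
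$$T(\varepsilon)=\max\left\{\frac{4k^3D^5}{\varepsilon^2},\ \frac{2mkD^3}{\varepsilon}\right\}$$
*iterations satisfy $L(w^*)-L(w)\le\varepsilon$, where $w^*$ is the limit of the run.*

Note that $w^*$ need not be a global maximum.

## III. ALGORITHMS

### A. Basic Principles

We use two elementary facts. Since $L(w)=\frac12\sum_v w(v)\,nw(v)$, feasible weights satisfy
$$0\le L(w)\le kD/2. \tag{1}$$
Expanding the quadratic shows that moving any amount $\delta$ from $v$ to $u$ changes $L$ by
$$\delta\,\big(nw(u)-nw(v)-A_{uv}\delta\big). \tag{2}$$

### B. The Original Algorithm

We first record what the arguments for Theorems 1 and 2 of [1] establish.

**Theorem 1.** *Every step preserves feasibility and increases $L$ by at least $\min\{\delta,g\}^2>0$, so the objective values of a run converge. Every global maximum is stationary. At stationary weights, $w(u)>w(v)$ implies $nw(u)\ge nw(v)$.*

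*Proof:* Feasibility follows from $0<\delta\le\min\{1-w(u),w(v)\}$. By (2), the gain is $\delta g$ for a nonadjacent pair and $\delta(g-\delta)\ge\delta^2$ for an adjacent pair. Hence the values converge by (1), and a global maximum admits no step. Finally, if $w(u)>w(v)$ and $nw(u)<nw(v)$, then $(v,u)$ is admissible. ∎

If stationary weights are the indicator vector of a set $K$, each vertex of $K$ thus has at least as many neighbors in $K$ as each vertex outside $K$. This is the definition of a community kernel in [1]. For fractional weights we claim only the weighted inequality, since a complete graph has no kernel of size $k<n$. The inequality cannot be made strict, as it is in [1]: on a three-vertex path with $k=1$, the maximum $(\frac14,\frac12,\frac14)$ has all neighboring weights equal.

The next theorem makes the two assumptions of [1] explicit.

**Theorem 2.** *Let $0<\theta\le\varepsilon/(kD^2)$. Take a run of WEBA with limit $w^*$, and stop it as soon as no step has $\delta\ge\theta$. Assume that*

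- *(A1) every step made before stopping has gap at least $\theta$;*
- *(A2) on stopping, $|w^*(v)-w(v)|\le\theta D$ for all $v$.*

*Then it stops within $kD/(2\theta^2)$ iterations, with $L(w^*)-L(w)\le\varepsilon$.*

*Proof:* Each step gains at least $\theta^2$, so (1) gives the count. The neighboring weights of a feasible vector sum to at most $kD$. Writing $nw^*$ for those of $w^*$, we obtain
$$L(w^*)-L(w)=\tfrac12\sum_v\big(w^*(v)-w(v)\big)\big(nw^*(v)+nw(v)\big)\le\theta D\cdot kD\le\varepsilon.\quad∎$$

The threshold used in [1] is $\theta=\min\{\varepsilon/(2kD^2),\sqrt{\varepsilon/(2mD^2)}\}$, for which our count is $T(\varepsilon)/2$.

### C. The Repaired Algorithm

Call a vertex *fractional* if $0<w(v)<1$, and let $F$ be the current set of fractional vertices. A *full transfer* from $v$ to $u$ moves the amount $\min\{1-w(u),w(v)\}$. Algorithm 1 follows each WEBA step with two further lines, which we call *balancing*.

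```
Input: G, kernel size k, feasible weights w
Output: stationary weights w
while some pair is admissible do
    make a step on any admissible pair (e.g. one with maximum δ)
    while some full transfer within F does not decrease L, make it
    if F is nonempty, replace the weights on F by their mean
return w
```
**Algorithm 1:** Repaired WEBA

**Theoretical analysis.** Balancing forces the objective value to be a fraction with a small denominator. There are few such fractions, and an increasing sequence visits each at most once.

**Lemma 1.** *Balancing terminates, preserves feasibility, and does not decrease $L$. Afterwards, $2rL(w)$ is an integer for some $r\in\{1,\dots,D+1\}$.*

*Proof:* Both operations preserve feasibility. Each full transfer shrinks $F$, so the transfers end. If $F$ is then empty, $L(w)$ is an integer and we are done. Otherwise every full transfer within $F$ decreases $L$, so (2) gives
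$$nw(u)-nw(v)<A_{uv}\,w(v)\qquad\text{for all distinct }u,v\in F. \tag{3}$$
For nonadjacent vertices, (3) cannot hold in both orders. Hence $F$ is a clique, of size $r\le D+1$.

Let $K$ be the set of vertices of weight 1, and let $d_K(u)$ count the neighbors of $u$ in $K$. The total weight on $F$ is the integer $s=k-|K|$, and $nw(u)=d_K(u)+s-w(u)$ for $u\in F$. Thus (3) reads $d_K(u)-d_K(v)<w(u)<1$, so $d_K$ takes a single value $d$ on $F$. If $K$ spans $e$ edges, then
$$L(w)=e+ds+\tfrac12\Big(s^2-\sum_{v\in F}w(v)^2\Big).$$
Averaging replaces the sum of squares by its minimum possible value $s^2/r$. This does not decrease $L$, and it makes $2rL(w)$ an integer. ∎

**Theorem 3.** *From any feasible weights, and for any choices of pairs, Algorithm 1 halts at stationary weights $w^*$ within $3kD^3$ iterations of its outer loop. In particular, the Claim holds for Algorithm 1.*

*Proof:* Each iteration strictly increases $L$. By Lemma 1 and (1), it ends at a value $j/(2r)$ with integers $1\le r\le D+1$ and $1\le j\le rkD$. The number of iterations is therefore at most
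$$\sum_{r=1}^{D+1}rkD=\frac{kD(D+1)(D+2)}2\le3kD^3.$$
If $\varepsilon\ge kD/2$, the Claim follows from (1). Otherwise $T(\varepsilon)>16kD^3$, so $w=w^*$ after $T(\varepsilon)$ iterations. ∎

**Cost of balancing.** A step creates at most two fractional vertices, a full transfer within $F$ removes at least one, and averaging leaves $F$ unchanged. A run of $N$ iterations that starts with $f$ fractional vertices thus makes at most $f+2N$ balancing transfers. Each averaging involves at most $D+1$ vertices.

With the GREEDY initialization, $f=0$. There are then at most $4N\le12kD^3$ steps, transfers, and averagings in total, so the Claim holds even if each is counted as a separate iteration.

## IV. COUNTEREXAMPLES

We now show that the Claim fails for the original algorithm.

### A. Setup

Let $H$ consist of a clique $Q=\{a,b,x,y\}$, a vertex $c$ adjacent to $a$ and $b$, and a vertex $z$ adjacent only to $c$. Then $m=9$ and $D=4$. Take $k=1$, so that $w(v)\le1-w(u)$ for all distinct $u,v$. List weights in the order $(a,b,c,x,y,z)$, and put
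$$p=(\tfrac13,\tfrac13,\tfrac13,0,0,0),\qquad q=(\tfrac14,\tfrac14,0,\tfrac14,\tfrac14,0).$$
Then $L(p)=1/3$ and $L(q)=3/8$. Our runs linger near $p$ and then escape to $q$.

**Lemma 2 (Escape).** *Let $w$ be feasible and within $1/100$ of $p$ in every coordinate, with $w(z)=0$ and $w(x)+w(y)>0$. Then every run of WEBA from $w$ converges to $q$.*

*Proof:* The proof is given in the Appendix.

**Lingering.** For $0\le\eta\le1/900$, an *$\eta$-state* is a vector
$$w=(\alpha,\ \beta,\ \gamma+\eta,\ 0,\ \eta,\ 2\eta),\qquad \alpha,\beta,\gamma\in[0,\tfrac12-2\eta],\quad \alpha+\beta+\gamma=1-4\eta.$$
The numbers $\alpha,\beta,\gamma+2\eta$ sum to $1-2\eta$, so
$$L(w)=\alpha\beta+(\alpha+\beta)(\gamma+2\eta)+2\eta(\gamma+\eta)\le\frac{(1-2\eta)^2}{3}+\eta\le\frac13. \tag{4}$$
The neighboring weights of $a,b,c$ are $1-2\eta-\alpha$, $1-2\eta-\beta$, and $1-2\eta-\gamma$, each at least $1/2$. The others are
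$$nw(x)=nw(c)-\eta,\qquad nw(y)=nw(c)-2\eta,\qquad nw(z)=\gamma+\eta\le\tfrac12-\eta.$$
Let $2h=\max\{\alpha,\beta,\gamma\}-\min\{\alpha,\beta,\gamma\}$. Every admissible pair is of one of three types:

1. Both vertices lie in $\{a,b,c\}$. The step averages two of $\alpha,\beta,\gamma$ and yields another $\eta$-state. The largest such step has $\delta=h$.
2. The donor is $a$ or $b$, and the receiver is $x$ or $y$. Then $\delta\le h-\eta/2$.
3. The donor is $y$ or $z$. Then $\delta\le\eta$ or $\delta\le2\eta$, respectively.

If two of $\alpha,\beta,\gamma$ are equal, a largest step of type 1 halves $h$ and again leaves two of them equal.

### B. Failure of the Error Bound

**Theorem 4.** *Let $G=H$ and $k=1$, and let $t$ be any positive integer.*

*(a) Some run of WEBA with the GREEDY initialization converges to $q$ and has $L(w)\le1/3$ after $t$ iterations.*

*(b) There are feasible initial weights from which every run of WEBA has these two properties.*

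*Proof:* (a) Let GREEDY return $\{a\}$. All admissible pairs have $\delta=1/2$. Choosing $(b,a)$ gives the $0$-state with $(\alpha,\beta,\gamma)=(\frac12,\frac12,0)$. Now alternately average $\beta$ with $\gamma$ and $\alpha$ with $\beta$. Each of these steps has the maximum value $\delta=h$, halves $h$, and preserves $\alpha\ge\beta\ge\gamma$. Continue for at least $t$ iterations and until $3h\le1/100$. By (4), $L\le1/3$ throughout.

The pair $(x,a)$ has gap $\alpha-\gamma=2h$, so it also attains the maximum $\delta=h$. Choose it. The new weights are within $3h$ of $p$, with $w(x)>0$ and $w(z)=0$. Lemma 2 applies.

(b) Let $\eta=2^{-j}$ with $j\ge10$, and start at the $\eta$-state with $\alpha=\beta=\frac12-2\eta$ and $\gamma=0$. While $h>2\eta$, every maximum step has type 1. After $i$ such steps,
$$h=(1-4\eta)\,2^{-i-2}.$$
This never equals $2\eta$, because $2^j\ne2^{i+3}+4$. Choose $j$ so large that this phase lasts at least $t$ iterations. By (4), $L\le1/3$ throughout the phase.

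When the phase ends, $h<2\eta$. The nonadjacent pair $(a,z)$ is admissible with $\delta=2\eta$, whereas every pair with a donor other than $z$ has $\delta<2\eta$. The next step therefore empties $z$, whichever receiver is chosen. Afterwards $w(y)\ge\eta$, and each coordinate differs from that of $p$ by at most
$$2h+\tfrac43\eta+\eta+2\eta<9\eta<\tfrac1{100}.$$
Lemma 2 applies again. ∎

**Consequence.** In both cases, the error after $t$ iterations is at least $3/8-1/3=1/24$. Taking $\varepsilon=1/25$ and $t=T(\varepsilon)=2{,}560{,}000$ refutes the Claim.

**The two assumptions.** In these runs, $\delta$ becomes arbitrarily small while $w(c)$ is close to $1/3$, although $w^*(c)=0$. Thus (A2) fails. The step that later empties $c$ has $\delta$ close to $1/3$ and an arbitrarily small gap, so (A1) fails for a run started just before that step.

## V. RELATED WORK

WEBA and the gain computation (2) are from Wang et al. [1], and Theorems 1 and 2 streamline their arguments. We know of no other proof of their error bound, and of no earlier counterexample or repair. Liu et al. [2] studied a closely related continuous formulation of clustering. Beck [3] proved convergence to stationarity for two-coordinate methods with one linear equality and bounds on the variables. List and Simon [4] gave polynomial iteration bounds for decomposition methods on convex quadratic programs. The present problem is not convex.

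The operations used in balancing are classical. Shifting weight between nonadjacent vertices and then equalizing it on a clique is the argument of Motzkin and Straus [5]. Full transfers that eliminate fractional coordinates are the basis of the pipage rounding of Ageev and Sviridenko [6]. Bounding a local search by counting its possible values is also standard. Deligkas et al. [7] use this for bilinear objectives on the cube.

The closest result to Theorem 3 that we know is due to Lu, Sidiropoulos, and Konar [8]. On the same feasible set, they maximize $L(w)+\frac\lambda2\|w\|^2$ for non-integral $\lambda>1$. They add full transfers to the Frank–Wolfe method to escape saddle points, and prove finite convergence to an integral local maximum. Algorithm 1 keeps the original objective $L$, whose maxima may be fractional. Lemma 1 controls these fractional values.

## VI. CONCLUSION

The error bound stated for WEBA is false, because a run can linger near a saddle point for arbitrarily long. Once balancing is added, the bound holds on simple undirected graphs for all feasible initial weights, and its proof reduces to counting fractions.

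Two questions about the original algorithm are not settled here. One is whether its weights, and not only its objective values, always converge. The other is whether the GREEDY initialization, combined with a well-chosen tie-breaking rule, admits a polynomial error bound.

## APPENDIX

*Proof of Lemma 2:* Put $\rho=1/100$.

1) *The first step empties $c$.* We have $nw(z)\le1/3+\rho$, and all other neighboring weights are within $4\rho$ of $2/3$. Thus $z$ cannot receive, and it has nothing to give. Among the other five vertices, an adjacent pair has $\delta\le4\rho$, and a pair with donor $x$ or $y$ has $\delta\le\rho$. The only remaining pairs are $(x,c)$ and $(y,c)$, whose gaps are $w(y)$ and $w(x)$. At least one of them is admissible, with $\delta=w(c)>4\rho$. Hence the first step moves all of $w(c)$ to $x$ or $y$.

2) *All later steps average within $Q$.* Suppose that $w$ is supported on $Q$ and $w(x)+w(y)>0$. Then
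$$nw(v)=1-w(v)\quad(v\in Q),\qquad nw(c)=1-w(x)-w(y),\qquad nw(z)=0.$$
Let $\sigma$ be the difference between the largest and smallest weights on $Q$. A step within $Q$ averages two weights, and the largest such step has $\delta=\sigma/2$. The vertex $z$ cannot receive. The vertex $c$ can receive only from some $v\in\{a,b\}$, and then
$$2\delta=w(v)-w(x)-w(y)<w(v)-\min\{w(x),w(y)\}\le\sigma.$$
So if $\sigma=0$, the run halts at $q$. Otherwise WEBA averages a heaviest and a lightest vertex of $Q$. This keeps the support in $Q$, keeps $w(x)+w(y)$ positive, and gains $\sigma^2/4$ by (2). Since $L$ is bounded, $\sigma\to0$, and hence $w\to q$. ∎
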